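# Beyond Logarithmic Time: Dimension-Free Generalization of Full-Batch GD on Analytic Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension-free stability bounds for Gradient Descent (GD) on general smooth nonconvex losses grow exponentially with the training time. With $n$ samples they become vacuous after $O(\log n)$ steps of constant size. We show that for real-analytic losses, over polynomially long horizons, the exponential factor can be replaced by the sensitivity of one deterministic trajectory, that of GD on the population risk. Neither the losses nor the empirical risk need be convex, and the dimension does not appear. For nonconvex population risks we determine the generalization error to first order. For convex population risks, GD and multi-pass SGD attain excess risk $\tilde O(n^{-2/5})$. They attain the minimax rate $\tilde O(n^{-1/2})$ if the population risk is also self-concordant. No finite order of smoothness suffices. For strongly convex population risks, the worst-case time at which GD overfits is $\Theta(p\log n)$ when the losses have $p$ bounded derivatives, and $\Theta(n)$ when they are analytic.

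**Keywords:** Full-Batch GD, Algorithmic Stability, Nonconvex Losses, Analyticity

## 1 Introduction

Algorithmic stability [2] gives generalization bounds that do not depend on the number of parameters. Following work on Stochastic Gradient Descent (SGD) [3, 4], Nikolakakis, Haddadpour, Karbasi and Kalogerias [1] used it to analyze full-batch GD on smooth losses. They obtained excess risk $O(1/\sqrt n)$ in $\sqrt n$ steps for convex losses, and $\tilde O(1/n)$ in $O(\log n)$ steps for strongly convex empirical risks. For nonconvex $\beta$-smooth losses, their bound contains the factor $\prod_t(1+\beta\eta_t)$, as does that of [3]. The step sizes $\eta_t$ can then sum to only $O(\log n)$.

Two effects can make this factor large. The learning dynamics may be unstable even with infinite data. Alternatively, a finite sample may create unstable directions that the population risk does not have, and repeated use of the sample may excite them. One-pass SGD avoids the second effect, which is why its guarantees need convexity only of the population risk. This leads to the question studied here: *if training with infinite data is stable, for how long can GD safely reuse a finite sample?*

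The answer depends on the regularity of the loss. Each additional bounded derivative allows $\Theta(\log n)$ further steps, and analyticity allows polynomially many. This holds even when the empirical risk has strong negative curvature along the whole population trajectory. Table 1 summarizes the results.

| Population risk | Quantity | $p$-smooth loss, fixed $p\ge16$ | Analytic loss |
|---|---|---|---|
| Strongly convex | Steps before overfitting | $\Theta(p\log n)$ | $\Theta(n)$ |
| Convex | Excess risk | $\Theta(1/\log n)$ | $\tilde O(n^{-2/5})$ |
| Convex and self-concordant | Excess risk | $\Theta(1/\log n)$ | $\tilde\Theta(n^{-1/2})$ |

*Table 1: Worst-case behavior of GD with step size $1/(2\beta)$ on nonconvex losses, uniformly over the dimension. Excess risks refer to the best stopping time. The other parameters are fixed, with condition number at least $4$ in the first row.*

## 2 Related Work and Contributions

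For general smooth losses, the classical nonconvex bounds are close to tight [6]. Improvements have relied on properties of the losses or of the empirical risk. These include an empirical Polyak–Łojasiewicz (PL) condition [7, 8], small negative curvature [9], and small curvature at initialization [10]. Kale, Sekhari and Sridharan [5] studied the case in which only the population risk is convex. On nonsmooth examples, they showed that regularized empirical risk minimization can fail and that GD can be slower than SGD.

Another approach transfers properties of the population risk through empirical process bounds [11, 13]. It needs a restriction on the dimension or on the model, such as generalized linear structure [12]. When $n\gg\log d$, Hessians at fixed points also concentrate [14], which gives a more direct route to local statements of the kind in Theorem 4. That route is not available uniformly in $d$. In the example of Theorem 8, the population Hessian is $I/4$, while the empirical Hessian has the eigenvalue $-1/4$ along the whole population trajectory.

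We make three contributions.

1. We bound the stability of GD by the sensitivity of the population trajectory, and we identify the leading term of the generalization error (Theorem 4).
2. For analytic losses, we obtain the $O(1/T+T/n)$ excess risk bound of [1] from convexity of the population risk alone, over a polynomial range of $T$. The result also covers multi-pass SGD (Theorem 6).
3. We prove matching lower bounds on the time to overfit (Theorem 8).

To our knowledge, these are the first dimension-free guarantees for constant-step GD over polynomial horizons that impose only derivative bounds on the losses and place all curvature conditions on the population risk.

Several tools are borrowed. Theorem 4 combines a von Mises expansion [15] with optimal truncation of a possibly divergent series, as in backward error analysis [17]. Theorem 6 uses a scale of norms in the manner of the abstract Cauchy–Kovalevskaya theorem [18], built from Bombieri's polynomial norm [19]. The lower bound uses exponentially many potentially bad coordinates, as in [20], and lets the iterate record the sample, as in [21].

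## 3 Problem Statement

Let $f(w,z)$ be the loss of $w\in\mathbb R^d$ on an example $z$, with $f$ and $\nabla f$ integrable in $z$. Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample with $n\ge3$. Write
$$R(w)=\mathbb E f(w,z),\qquad R_S(w)=\frac1n\sum_{i=1}^n f(w,z_i),\qquad \xi(w,z)=\nabla f(w,z)-\nabla R(w),$$
and $R^*=\inf R$. Vectors carry the Euclidean norm and multilinear maps the operator norm. The letters $C,c$ denote positive absolute constants.

From a fixed point $W_1=\bar W_1$, full-batch GD and the *population path* are defined for $t\le T$ by
$$W_{t+1}=W_t-\eta_t\nabla R_S(W_t),\qquad \bar W_{t+1}=\bar W_t-\eta_t\nabla R(\bar W_t).$$

**Assumption 1 (Noise on the Population Path).** For some $\sigma>0$, we have $\|\xi(\bar W_t,z)\|\le\sigma$ for all $z$ and $t\le T+1$.

**Assumption 2 ($p$-Smooth Loss).** Each $f(\cdot,z)$ is $C^{p+2}$, and with $r=\sigma/\beta$,
$$\|\nabla^{k+2}f(w,z)\|\le\beta\,k!\,r^{-k}\qquad\text{for all }w,z\text{ and }0\le k\le p.$$
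When $p=\infty$ we call the loss *analytic*.

The case $p=0$ is the usual $\beta$-smoothness. The relation $r=\sigma/\beta$ is a normalization: if the bounds hold with $(\beta_0,r_0)$, take $\beta=\max\{\beta_0,\sigma/r_0\}$. The loss need not be Lipschitz.

By Cauchy's estimates, a loss is analytic if its Hessian has a bounded holomorphic extension to a tube around $\mathbb R^d$. One example is a two-layer tanh network with bounded inputs, fixed outer weights $\pm1/\sqrt{\text{width}}$ and the logistic loss. Its constants do not depend on the width.

**Definition 1 (Horizon and Path Sensitivity).** Let $H_t=\nabla^2R(\bar W_t)$ and $J_{s,t}=(I-\eta_{t-1}H_{t-1})\cdots(I-\eta_{s+1}H_{s+1})$, with $J_{s,s+1}=I$. Set
$$\tau=\beta\sum_{t=1}^T\eta_t,\qquad \Lambda=\max\Big\{1,\ \max_{t\le T+1}\beta\sum_{s<t}\eta_s\|J_{s,t}\|\Big\}.$$

The quantity $\Lambda$ depends only on the population risk and the run parameters. For $\eta_t\le1/\beta$, it is at most $\max\{1,\tau\}$ if $R$ is convex, and at most $\beta/\gamma$ if $R$ is $\gamma$-strongly convex.

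## 4 Symmetric Algorithm and Smooth Loss

Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $z_i'$. For an algorithm $A$, define
$$\epsilon_{\rm gen}=\mathbb E[R(A(S))-R_S(A(S))],\quad \epsilon_{\rm excess}=\mathbb E R(A(S))-R^*,\quad \epsilon_{\rm stab}=\max_i\mathbb E\|A(S)-A(S^{(i)})\|^2.$$
A randomized algorithm uses the same random bits in both runs. Stability controls the errors of both values and gradients. The next lemma is a variant of known results [22, 23].

**Lemma 2 (Generalization of Values and Gradients).** Let the loss be $\beta$-smooth. Let $w$ be a fixed point with $\|\xi(w,z)\|\le\sigma$ for all $z$, and put $\bar\sigma=\sigma+2\beta\|A(S)-w\|_{L^2}$. Then
$$|\epsilon_{\rm gen}|\le\bar\sigma\sqrt{\epsilon_{\rm stab}},\qquad \|\nabla R_S(A(S))-\nabla R(A(S))\|_{L^2}\le\frac{\bar\sigma}{\sqrt n}+4\beta\sqrt{\epsilon_{\rm stab}}.$$

We will approximate GD by symmetric polynomials of the data. Write $Y\in\mathcal P_k(a)$ if
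$$Y=n^{-k}\sum_{i_1,\dots,i_k=1}^nQ(z_{i_1},\dots,z_{i_k}),$$
where $\|Q\|\le a$ and $Q$ has mean zero in each argument when the others are fixed. Such statistics are small and stable in every dimension.

**Lemma 3 (Polynomial Statistics).** If $Y\in\mathcal P_k(a)$ and $\ell\ge1$ is an integer, then
$$\|Y\|_{L^{2\ell}}\le a\,(ek\ell/n)^{k/2},\qquad \|Y(S)-Y(S^{(i)})\|_{L^2}\le\sqrt{2k/n}\,\|Y\|_{L^2}.$$

Both lemmas are proved in Appendix A.

## 5 Full-Batch GD

Assumptions 1 and 2 are in force throughout this section.

### 5.1 Nonconvex Population Risk

**Theorem 4 (Stability/Generalization Error, Nonconvex Risk).** Suppose that some integer $1\le K\le p$ satisfies
$$\tau+\log n\le\frac K4\log\frac{n}{C\Lambda^4K}.\tag{1}$$
For analytic losses it suffices that $n\ge C\Lambda^4(\tau+\log n)$, with a larger $C$. Then every iterate $W_t$, $t\le T+1$, satisfies
$$\epsilon_{\rm stab}\le\frac{Cr^2\Lambda^2}{n^2},\qquad \mathbb E\|W_t-\bar W_t\|^2\le\frac{Cr^2\Lambda^2}{n},\qquad \mathbb E\|\nabla R_S(W_t)-\nabla R(W_t)\|^2\le\frac{C\sigma^2}{n}.\tag{2}$$
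Its generalization error satisfies
$$\Big|\epsilon_{\rm gen}-\frac1n\sum_{s<t}\eta_s\,\mathbb E\big\langle\xi(\bar W_t,z),J_{s,t}\,\xi(\bar W_s,z)\big\rangle\Big|\le\frac{C\sigma^2\Lambda^3}{\beta n^{3/2}}.\tag{3}$$

The last bound in (2) says that the reused sample estimates each gradient as accurately, up to a constant, as the standard guarantee for $n$ fresh examples. The main term in (3) is the path influence of an example on its own loss (compare [25]). In particular, $|\epsilon_{\rm gen}|\le C\sigma^2\Lambda/(\beta n)$.

The proof, in Appendix B, constructs a polynomial of degree $K$ in the data that solves the GD recursion up to an error $(C\Lambda^4K/n)^{K/2}$. The empirical dynamics may amplify this error by $e^{\tau}$. Under (1), the amplified error is still negligible.

**Corollary 5 (Excess Risk, PL Risk).** Suppose that $\|\nabla R\|^2\ge2\gamma(R-R^*)$ with $0<\gamma\le\beta$. Put $\kappa=\beta/\gamma$ and $\Delta=R(W_1)-R^*$. If $\eta_t=\eta\le1/\beta$ and (1) holds, then $W_{T+1}$ satisfies
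$$\epsilon_{\rm excess}\le e^{-\gamma\eta T}\Delta+\frac{C\sigma^2}{\gamma n}.\tag{4}$$
Moreover, if $p\ge1$, then $\Lambda\le\max\{1,B\tau\}$ for every $T$, where $B=\exp(4\kappa^2\sqrt{2\beta\Delta}/\sigma)$.

For analytic losses, $O(\log n)$ steps therefore give excess risk $O(1/n)$, once $n$ exceeds a threshold that does not depend on $d$.

### 5.2 Convex Population Risk

For convex $R$, Theorem 4 reaches horizons of order $n^{1/5}$. A different argument goes further. We call $R$ *self-concordant* if, for all $w$, $v$, $k\ge1$ and unit vectors $y_1,\dots,y_k$,
$$|\nabla^{k+2}R(w)[v,v,y_1,\dots,y_k]|\le k!\,r^{-k}\,\nabla^2R(w)[v,v].$$
This is an all-orders form of Bach's condition [24]. It holds for convex quadratics and, after enlarging $\beta$ if necessary, for logistic risks with bounded features. It is imposed on $R$ only.

The next theorem also covers *multi-pass SGD*. Here each step averages the gradients at $b\ge1$ indices drawn independently and uniformly from $\{1,\dots,n\}$, and $bT\ge n\log n$. There is no upper limit on the number of passes.

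**Theorem 6 (Generalization/Excess Error, Convex Risk).** Let the loss be analytic and nonnegative, with $f(W_1,z)\le n\sigma^2/\beta$. Let $R$ be convex with a minimizer $w^*$, and let $\eta_t=\eta\le1/(2\beta)$. Suppose that $\tau\ge1$ and that either

- (a) $\tau^{5/2}\log^2n\le cn$, or
- (b) $R$ is self-concordant and $\tau^2\log^2n\le cn$.

Then every iterate of GD, and of multi-pass SGD, satisfies
$$\epsilon_{\rm stab}\le C\Big(\frac{\sigma\eta T}{n}\Big)^2,\qquad|\epsilon_{\rm gen}|\le\frac{C\sigma^2\eta T}{n}.$$
Furthermore,
$$\frac1T\sum_{t=1}^T\mathbb E R(W_t)-R^*\le C\Big(\frac{\|W_1-w^*\|^2}{\eta T}+\frac{\sigma^2\eta T}{n}\Big).\tag{5}$$
For GD, the right side of (5) also bounds the excess risk of $W_{T+1}$.

Case (a) gives excess risk $\tilde O(n^{-2/5})$. In case (b), $T\asymp\sqrt n/\log n$ steps of GD give $O(\log n/\sqrt n)$. Up to the logarithm, this is the minimax rate [26], and it matches the rate and iteration count that [1] obtains for convex losses. Nonnegativity and the bound on $f(W_1,z)$ are used only to control an event of probability at most $n^{-12}$.

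The proof, in Appendix C, tracks the influences of all orders of $N$ examples at once. The bias caused by reusing one more example is bounded by the increase of a norm when $N$ becomes $N+1$. These increases telescope, so the bias is small for most $N$.

### 5.3 Strongly-Convex Population Risk

When $R$ is $\gamma$-strongly convex, $\Lambda\le\kappa=\beta/\gamma$ for every $T$. Taking $K=p$ in (1) when $p$ is finite gives the following consequence of Theorem 4 and Corollary 5.

**Corollary 7 (Safe Horizon, Strongly Convex Risk).** Fix $\kappa$, let $n$ be sufficiently large, and let $\eta_t=\eta\le1/\beta$. Then (2), (3) and (4) hold whenever
$$\tau\le c\,p\log n\quad(16\le p\le\sqrt n),\qquad\text{or}\qquad\tau\le cn/\kappa^4\quad(p=\infty).$$

Both horizons are optimal up to constant factors.

**Theorem 8 (Overfitting, Strongly Convex Risk).** For every $n$ and $p\in\{1,\dots,n\}\cup\{\infty\}$, there is a nonnegative loss satisfying Assumptions 1 and 2 with $\beta=\sigma=1$, for which $R(w)=R^*+\frac18\|w-w^*\|^2$ and the following holds. For every sample and every constant step size $\eta\le1$,
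$$R(W_{T+1})-R^*\ge\tfrac18,\qquad R(W_{T+1})-R_S(W_{T+1})\ge\tfrac1{10}$$
as soon as $\tau\ge Cp\log n$ for finite $p$, or $\tau\ge Cn$ for $p=\infty$.

The proof is in Appendix D. The example has dimension $e^{O(n)}$.

**Remark.** Theorem 6 fails for every finite $p$, even for quadratic $R$. Add to the example a coordinate $w_0$, started at $0$, with loss $\frac\alpha2(w_0-1)^2$ and $\alpha=1/(2Cp\log n)$. Until the overfitting time, $1-w_0\ge1-\alpha\tau\ge\frac12$. The excess risk is therefore at least $c/(p\log n)$ at every stopping time. Conversely, for $p\ge16$ and large $n$, Theorem 4 applies with $\tau\asymp\log n$, and Lemma 9 gives excess risk $O(1/\log n)$. This completes Table 1.

## 6 Conclusion

For analytic losses, a stable population trajectory keeps full-batch GD stable for polynomially many steps in any dimension. With only finitely many bounded derivatives, the logarithmic horizon is the true limit, even when the population risk is a well-conditioned quadratic. We have not determined whether the exponent $2/5$ for general convex risks, or the power $\Lambda^4$ in Theorem 4, is optimal.

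## A Proofs

We rescale $w$ by $r$, the loss by $\beta r^2$ and the step sizes by $1/\beta$. From now on $\beta=\sigma=r=1$.

### A.1 Proof of Lemma 2

The map $\xi(\cdot,z)$ is $2$-Lipschitz and is the gradient of $\tilde f=f-R$. Since $A(S^{(i)})$ is independent of $z_i$,
$$\epsilon_{\rm gen}=\frac1n\sum_i\mathbb E\big[\tilde f(A(S^{(i)}),z_i)-\tilde f(A(S),z_i)\big].\tag{6}$$
At each convex combination of the two outputs, $\xi(\cdot,z_i)$ has $L^2$ norm at most $\bar\sigma$. Integrating along the segment and applying Cauchy–Schwarz gives the first claim.

Put $g_i=\xi(A(S^{(i)}),z_i)$. The gradient error is within $2\sqrt{\epsilon_{\rm stab}}$ of $\frac1n\sum_ig_i$ in $L^2$, and $\|g_i\|_{L^2}\le\bar\sigma$. For $j\ne i$, let $g_{ij}$ be $g_i$ with $z_j$ replaced by $z_j'$. Both $g_i$ and $g_{ij}$ have mean zero in $z_i$, and $g_{ji}$ does not depend on $z_i$. Hence
$$\mathbb E\langle g_i,g_j\rangle=\mathbb E\langle g_i-g_{ij},g_j-g_{ji}\rangle\le4\epsilon_{\rm stab}.$$
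Thus $\|\frac1n\sum_i g_i\|_{L^2}\le\bar\sigma/\sqrt n+2\sqrt{\epsilon_{\rm stab}}$. ∎

### A.2 Proof of Lemma 3

Let $m=k\ell$. If $m>n$, the first claim follows from $\|Y\|\le a$. Otherwise, expand $\langle Y,Y\rangle^\ell$ as an average over $2m$ indices. A term in which some index occurs exactly once has mean zero. The remaining terms use at most $m$ distinct indices, so there are at most $\binom nm m^{2m}\le(enm)^m$ of them. Hence $\mathbb E\|Y\|^{2\ell}\le a^{2\ell}(em/n)^m$.

The Hoeffding decomposition [16] writes $Y=\sum_{|I|\le k}Y_I$ with orthogonal terms, and $\mathbb E\|Y(S)-Y(S^{(i)})\|^2=2\sum_{I\ni i}\mathbb E\|Y_I\|^2$. By symmetry, this quantity equals its average over $i$, which is at most $(2k/n)\mathbb E\|Y\|^2$. ∎

### A.3 Descent with Small Errors

For $\eta\le1$ and any vector $\delta$, smoothness gives
$$R\big(w-\eta(\nabla R(w)+\delta)\big)\le R(w)-\tfrac\eta2\|\nabla R(w)\|^2+\tfrac\eta2\|\delta\|^2.\tag{7}$$

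**Lemma 9.** Let $R$ be convex with a minimizer $w^*$, let $\eta\le\frac12$, and let $W_{t+1}=W_t-\eta(\nabla R(W_t)+\delta_t+\zeta_t)$. Suppose that
$$\mathbb E\|\delta_t\|^2\le C/n,\qquad \mathbb E[\zeta_t\mid W_t,\delta_t]=0,\qquad \eta^2\mathbb E\|\zeta_t\|^2\le C\tau^2/(nT).$$
Then (5) holds. If $\zeta_t\equiv0$, the same bound holds for $W_{T+1}$.

**Proof.** Put $d_t=\mathbb E\|W_t-w^*\|^2$ and $\Delta_t=\mathbb ER(W_t)-R^*$. Convexity and $\|\nabla R\|^2\le2(R-R^*)$ give
$$\|w-\eta\nabla R(w)-w^*\|^2\le\|w-w^*\|^2-\eta(R(w)-R^*).$$
Young's inequality then yields $d_{t+1}\le(1+1/T)d_t-\eta\Delta_t+C\tau^2/(nT)$. Multiplying by $(1+1/T)^{-t}\in[1/e,1]$ and summing proves (5). If $\zeta_t\equiv0$, then (7) gives $\Delta_{T+1}\le\Delta_t+C\tau/n$ for every $t$. ∎

## B Nonconvex Risk: Proof of Theorem 4 and Corollary 5

Let $X_t=W_t-\bar W_t$ and define
$$a_t(x)=\nabla R(\bar W_t+x)-\nabla R(\bar W_t),\qquad b_t(x)=\frac1n\sum_i\xi(\bar W_t+x,z_i).$$
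Then $X_{t+1}=X_t-\eta_t(a_t+b_t)(X_t)$. The map $a_t+b_t$ is $1$-Lipschitz, $a_t(0)=0$, and $\|b_t(0)\|\le1$. For $1\le m\le K+1$, we have $\|D^ma_t\|\le m!$ and $\|D^mb_t\|\le2\,m!$.

**The polynomial approximation.** Define $y_t(\lambda)=\sum_{k=1}^K\lambda^kx_{t,k}$ by $y_1=0$ and
$$y_{t+1}=y_t-\eta_t\mathcal T_Kh_t,\qquad h_t(\lambda)=a_t(y_t(\lambda))+\lambda b_t(y_t(\lambda)),$$
where $\mathcal T_K$ takes the Taylor polynomial of degree $K$ at $0$. Compare coefficients and solve the linear part, whose matrix is $Da_t(0)=H_t$. This gives
$$x_{t,k}=-\sum_{s<t}\eta_sJ_{s,t}\Bigg[\sum_{\substack{m\ge2\\k_1+\dots+k_m=k}}\frac{D^ma_s(0)}{m!}[x_{s,k_1},\dots,x_{s,k_m}]+\sum_{\substack{m\ge0\\k_1+\dots+k_m=k-1}}\frac{D^mb_s(0)}{m!}[x_{s,k_1},\dots,x_{s,k_m}]\Bigg],$$
where all $k_l\ge1$. In particular, $x_{t,1}=-\sum_{s<t}\eta_sJ_{s,t}b_s(0)$.

Each $D^ma_s(0)$ is deterministic, and each $D^mb_s(0)$ is an empirical mean of centered terms. By induction, $x_{t,k}\in\mathcal P_k(c_k)$, where the formal series $c(\lambda)=\sum_{k\ge1}c_k\lambda^k$ solves
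$$c=\Lambda\,\frac{c^2+2\lambda}{1-c}.$$
Let $\lambda_0=1/(32\Lambda^2)$. The partial sums $s_k=\sum_{j\le k}c_j\lambda_0^j$ satisfy $s_k\le\Lambda(s_{k-1}^2+2\lambda_0)/(1-s_{k-1})$. Induction gives $s_k\le1/(4\Lambda)$, so $c_k\le(32\Lambda^2)^k/(4\Lambda)$.

Put $\theta=32\Lambda^2\sqrt{e/n}$. Condition (1) implies $\theta\sqrt K\le\frac12$, and Lemma 3 gives
$$\|x_{t,k}\|_{L^{2\ell}}\le(\theta\sqrt{k\ell})^k/(4\Lambda).\tag{8}$$

**The residual.** Fix $t$ and let $\zeta=\max_{k\le K}\|x_{t,k}\|^{1/k}$. We claim that
$$\|h_t(1)-\mathcal T_Kh_t(1)\|\le9(8\zeta)^K.\tag{9}$$
Suppose that at some point the $j$-th Taylor coefficient of $y_t$ has norm at most $\alpha^j$ for all $j\ge1$. For $1\le k\le K+1$, the $k$-th coefficients of $a_t\circ y_t$ and $b_t\circ y_t$ at that point are then at most $(2\alpha)^k$, because $k$ has $2^{k-1}$ compositions.

If $\zeta\le\frac12$, we may take $\alpha=4\zeta$ throughout $[0,1]$, since $\sum_k\binom kj\zeta^k=\zeta^j(1-\zeta)^{-j-1}$. The coefficient of order $K+1$ of $h_t$ is then at most $2(8\zeta)^{K+1}+(8\zeta)^K$ on $[0,1]$. Taylor's theorem gives (9).

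If $\zeta>\frac12$, take $\alpha=\zeta$ at the origin to get $\|\mathcal T_Kh_t(1)\|\le2K(2\zeta)^K$. Also $\|h_t(1)\|\le1+\|y_t(1)\|\le2K(2\zeta)^K$. So (9) holds again.

Applying (8) with $\ell=\lceil K/k\rceil$, for which $k\ell\le2K$, gives
$$\mathbb E\zeta^{2K}\le\sum_{k\le K}\mathbb E\|x_{t,k}\|^{2K/k}\le K(2K\theta^2)^K.$$
The residual in (9) therefore has $L^2$ norm at most $(C\Lambda^4K/n)^{K/2}$.

**Comparison with GD.** The two recursions give
$$\|X_{t+1}-y_{t+1}(1)\|\le(1+\eta_t)\|X_t-y_t(1)\|+\eta_t\|h_t(1)-\mathcal T_Kh_t(1)\|.$$
By Minkowski's inequality and (1),
$$\|X_t-y_t(1)\|_{L^2}\le\tau e^\tau(C\Lambda^4K/n)^{K/2}\le n^{-2}.$$
Let $\rho_t=X_t-x_{t,1}$. Since $\sum_{k=2}^K\sqrt k(\theta\sqrt k)^k\le C\theta^2$, inequality (8) and Lemma 3 yield
$$\|\rho_t\|_{L^2}\le C\Lambda^3/n,\qquad\|\rho_t(S)-\rho_t(S^{(i)})\|_{L^2}\le C\Lambda^3n^{-3/2}.\tag{10}$$
The linear term satisfies $\|x_{t,1}\|_{L^2}\le\Lambda/\sqrt n$ and
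$$x_{t,1}(S^{(i)})-x_{t,1}(S)=\frac1n\sum_{s<t}\eta_sJ_{s,t}\big(\xi(\bar W_s,z_i)-\xi(\bar W_s,z_i')\big).\tag{11}$$
The right side of (11) has norm at most $2\Lambda/n$. As $\Lambda^2\le\sqrt n$, the first two bounds in (2) follow. Lemma 2 with $w=\bar W_t$ gives the third.

Finally, the difference inside (6) equals $\langle\xi(\bar W_t,z_i),X_t(S^{(i)})-X_t(S)\rangle$ up to an error of at most
$$\big(\|X_t(S)\|+\|X_t(S^{(i)})\|\big)\,\|X_t(S)-X_t(S^{(i)})\|.$$
This error has mean at most $C\Lambda^2n^{-3/2}$. Substituting (10) and (11), and using that $z_i'$ is independent of $z_i$, proves (3). ∎

**Proof of Corollary 5.** By (7), (2) and the PL inequality, the expected excess risks satisfy $\Delta_{t+1}\le(1-\eta\gamma)\Delta_t+C\eta/n$. This gives (4).

On the population path, $\|\nabla R(\bar W_t)\|\le\sqrt{2\Delta}(1-\eta\gamma)^{(t-1)/2}$. Hence $\bar W_t$ converges to a minimizer $w_\infty$, and
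$$\|\bar W_t-w_\infty\|\le2\gamma^{-1}\sqrt{2\Delta}\,(1-\eta\gamma)^{(t-1)/2}.$$
Since $\nabla^2R(w_\infty)\succeq0$ and the Hessian is $1$-Lipschitz, $\|I-\eta H_t\|\le1+\eta\|\bar W_t-w_\infty\|$. Multiplying these bounds gives $\|J_{s,t}\|\le B$. ∎

## C Convex Risk: Proof of Theorem 6

For $u\in\mathbb R^n$, run the algorithm with the $i$-th loss replaced by $(1-u_i)f(\cdot,z_i)+u_if(\cdot,z_i')$, using the same batches for all $u$. Let $X_t(u)$ be the resulting iterate minus $\bar W_t$. This is a real-analytic function of $u$. Its values at $0$ and at the basis vector $\mathbf e_i$ correspond to $S$ and $S^{(i)}$.

Let $C_1\ge2$ be a large absolute constant and set
$$q=\lceil24\log n\rceil,\quad L=\lceil C_1q\tau\rceil,\quad N_0=qL,\quad g=\frac{C_1\tau N_0}{n},\quad\lambda=\frac1{C_1\tau}.$$
Put $\varepsilon=\sqrt\lambda$ in case (a) and $\varepsilon=1$ in case (b).

The constants $C$ in C.1 and C.2 do not depend on $C_1$. The constant $c$ in the theorem is chosen after $C_1$. We may thus assume that $g/\varepsilon$ is sufficiently small, that $2N_0<n$, and that $C_1^2\tau^2\le n$. For $N\le2N_0$,
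$$\frac N{gn}\le\frac2{C_1\tau}\le1.\tag{12}$$

### C.1 Norms on Influences

Let $Y:\mathbb R^n\to\mathbb R^d$ be real-analytic. Restrict it to the first $N$ variables, setting the others to zero, and let $Y_a$, $a\in\mathbb N^N$, be its Taylor coefficients at $0$. Define
$$|Y|_k^2=N^k\sum_{|a|=k}\frac{a!}{k!}\|Y_a\|^2,\qquad E_N(Y)=\|Y\|_\circ^2=|Y|_0^2+g^{-2}\sum_{k\ge1}k^4|Y|_k^2.$$
The value $E_N(Y)\in[0,\infty]$ is nondecreasing in $N$.

Define $\|Y\|_\pm^2$ by inserting the factor $\min\{k,N\}^{\pm1}$ into each term with $k\ge1$. Then
$$\|Y\|_-\le\|Y\|_\circ\le\|Y\|_+\le N\|Y\|_-,\qquad|\langle Y,Z\rangle_\circ|\le\|Y\|_+\|Z\|_-.$$
Below, $\|\cdot\|_*$ denotes any of the three norms, and $\tilde Y=Y-Y(0)$.

**Lemma 10 (Products and Compositions).**

(i) If $B$ is $m$-linear with norm at most $1$, and $Y^1,\dots,Y^m$ vanish at $0$, then
$$\|B[Y^1,\dots,Y^m]\|_*\le m^{5/2}(2g)^{m-1}\sum_l\|Y^l\|_*\prod_{j\ne l}\|Y^j\|_-.$$

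(ii) We have $\|\sum_{i\le N}u_iF_i\|_*^2\le32Ng^{-2}\sum_i\|F_i\|_*^2$.

(iii) Let $\|h(0)\|\le2$, and let $\|D^mh\|\le2\,m!$ everywhere for all $m\ge1$. If $\|X\|_\circ,\|Z\|_\circ\le3$, then
$$\|h(X)\|_*\le C(1+\|X\|_*),\qquad\|h(X)-h(Z)\|_-\le C\|X-Z\|_-.$$

**Proof.** (i) For fixed degrees $|a_l|=k_l$ with sum $k$, we have $\sum_{a_1+\dots+a_m=a}\prod_l k_l!/a_l!=k!/a!$. Cauchy–Schwarz with these weights gives
$$|B[Y^1,\dots,Y^m]|_k\le\sum_{k_1+\dots+k_m=k}\prod_l|Y^l|_{k_l}.$$
For $s\in\{-1,0,1\}$, the weights $v_k=k^2\min\{k,N\}^{s/2}$ satisfy $v_{k_1+\dots+k_m}\le m^{5/2}\sum_lv_{k_l}$. Apply Young's convolution inequality together with $\sum_{k\ge1}|Y|_k\le2g\|Y\|_-$.

(ii) For $|a|=k+1$, Cauchy–Schwarz gives $\|\sum_iF_{i,a-\mathbf e_i}\|^2\le(k+1)\sum_i\|F_{i,a-\mathbf e_i}\|^2/a_i$, where both sums run over $a_i>0$. Hence $|\sum_iu_iF_i|_{k+1}^2\le N\sum_i|F_i|_k^2$. Consecutive weights in each squared norm have ratio at most $32/g^2$.

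(iii) Expand $h(X)=h(X(0))+\sum_{m\ge1}D^mh(X(0))[\tilde X^m]/m!$. By (i), the $m$-th term has norm at most $2m^{7/2}(6g)^{m-1}\|X\|_*$, and these bounds are summable.

For the difference, first change the base point, using
$$\|D^mh(X(0))-D^mh(Z(0))\|/m!\le2(m+1)\|X-Z\|_-.$$
Then replace the $m$ arguments one at a time. By (i), the $m$-th term changes by at most $Cm^{9/2}(6g)^{m-1}\|X-Z\|_-$. ∎

The next lemma bounds the effect of replacing example $N+1$ by the growth of the norm from $N$ to $N+1$.

**Lemma 11 (One More Example).** Suppose that $E_{N+1}(Y)<\infty$. Put $\hat Y(u)=Y(u+\mathbf e_{N+1})$ and $\Delta=E_{N+1}(Y)-E_N(Y)$. In the norms at level $N$,
$$\|Y\|_+^2\le|Y|_0^2+N\Delta,\qquad\|Y-\hat Y\|_-^2\le\frac{2\Delta}N,\qquad E_N(\hat Y)\le\Big(1+\frac1N\Big)E_{N+1}(Y).$$

**Proof.** By Cauchy–Schwarz, the Taylor series in $N+1$ variables converges absolutely for $\|u\|<\sqrt{N+1}$. It equals $Y$ there by analyticity. Therefore $\hat Y_a=\sum_{l\ge0}Y_{(a,l)}$.

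Let $\omega_0=1$, $\omega_k=k^4/g^2$ and $\varrho=1+1/N$. Define
$$y_{k,l}^2=\sum_{|a|=k}\frac{a!}{k!}\|Y_{(a,l)}\|^2,\qquad d_k^2=\sum_{l\ge1}(N+1)^l\binom{k+l}l^{-1}y_{k,l}^2.$$
Since $\omega_k$ is nondecreasing,
$$E_{N+1}(Y)\ge\sum_k\omega_k(N+1)^k(y_{k,0}^2+d_k^2),\qquad E_N(Y)=\sum_k\omega_kN^ky_{k,0}^2.$$
The first claim follows from $(N+1)^k-N^k\ge kN^{k-1}$.

Next, $\sum_{l\ge0}\binom{k+l}l(N+1)^{-l}=\varrho^{k+1}$. Cauchy–Schwarz in $l$ gives
$$|Y-\hat Y|_k^2\le(\varrho-\varrho^{-k})(N+1)^kd_k^2,\qquad|\hat Y|_k^2\le\varrho(N+1)^k(y_{k,0}^2+d_k^2).$$
As $\varrho-\varrho^{-k}\le(1+\min\{k,N\})/N$, summing over $k$ proves the other two claims. ∎

Let $\phi_t(x)=x-\eta(\nabla R(\bar W_t+x)-\nabla R(\bar W_t))$ denote the population step.

**Lemma 12 (Population Step).** If $\|X\|_\circ\le1$, then $\|\phi_t(X)\|_\circ\le(1+\eta\lambda)\|X\|_\circ$.

**Proof.** The constant term does not grow, because $\phi_t$ is nonexpansive and fixes $0$.

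Let $w=\bar W_t+X(0)$ and $A=\nabla^2R(w)+\lambda I$. We claim that for $k\ge1$ and unit vectors $y_l$,
$$|\nabla^{k+2}R(w)[v,v,y_1,\dots,y_k]|\le k!\,\varepsilon^{-k}\langle v,Av\rangle.\tag{13}$$
In case (b) this follows from self-concordance. In case (a) with $k\ge2$, it follows from Assumption 2 and $\lambda=\varepsilon^2$. For $k=1$, the function $\varphi(s)=\nabla^2R(w+sy_1)[v,v]$ is nonnegative and satisfies $|\varphi''|\le2\|v\|^2$. Hence $0\le\varphi(0)\pm\varepsilon\varphi'(0)+\varepsilon^2\|v\|^2$, which is (13).

Let $Q=\sum_{m\ge2}\nabla^{m+1}R(w)[\tilde X^m]/m!$. By (13) and symmetry, the map
$$(v,y_2,\dots,y_m)\mapsto A^{-1/2}\nabla^{m+1}R(w)[A^{-1/2}v,y_2,\dots,y_m]/m!$$
has norm at most $\varepsilon^{1-m}$. With $a=\|A^{1/2}\tilde X\|_\circ$, Lemma 10(i) gives
$$\|A^{-1/2}Q\|_\circ\le a\sum_{m\ge2}m^{7/2}(2g/\varepsilon)^{m-1}\le a/4.$$
Put $M=A\tilde X+Q$. Then $\langle\tilde X,M\rangle_\circ\ge\frac34a^2$, and $\|M\|_\circ^2\le3a^2$ since $\|A\|\le\frac32$. For $\eta\le\frac12$, it follows that $\|\tilde X-\eta M\|_\circ\le\|\tilde X\|_\circ$. The nonconstant part of $\phi_t(X)$ is $\tilde X-\eta M+\eta\lambda\tilde X$, and the lemma follows. ∎

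### C.2 The Influences Stay Bounded

**Lemma 13.** For every $t\le T+1$, we have $\mathbb P(E_{N_0}(X_t)\ge1)\le n^{-12}$.

**Proof.** On $[0,\infty]$, define
$$\psi(x)=\exp\big(-q(1-x)_+^2\big),\qquad\chi(x)=\min\{1,(2-x)_+\}.$$
Then $e^{-q}\le\psi\le1$, $0\le\psi'\le2q\psi$, and $|\psi''|\le6q^2\psi$ almost everywhere. Also $\psi(\alpha x)\le e^{2q(\alpha-1)}\psi(x)$ for $\alpha\ge1$.

Set
$$\Gamma_t=\sum_{N=N_0}^{2N_0}w_N\,\mathbb E\psi(E_N(X_t)),\qquad w_N=e^{-(N-N_0)/L}.$$
We will prove that
$$\Gamma_{t+1}\le e^{Cq/(C_1T)}\,\Gamma_t.\tag{14}$$
This suffices. Since $X_1=0$, a large $C_1$ gives $\Gamma_t\le e^{-q/2}\sum_Nw_N$. Monotonicity in $N$ gives $\Gamma_t\ge\mathbb P(E_{N_0}(X_t)\ge1)\sum_Nw_N$.

*Step 1: interpolating the update.* Write $X=X_t$ and define
$$F_z=\xi(\bar W_t+X,z),\qquad G_i=F_{z_i}+u_i(F_{z_i'}-F_{z_i}),\qquad G=\frac1n\sum_iG_i.$$
For $s\in[0,1]$, let $Y^s=\phi_t(X)-s\eta G$. For GD, $X_{t+1}=Y^1$. Put
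$$\chi_N=\chi(E_N(X)),\qquad\gamma_N(s)=\chi_N\,\psi(E_N(Y^s))+1-\chi_N\ \ge\ \psi(E_N(Y^s)).$$
We have
$$\gamma_N(0)\le e^{6q\eta\lambda}\,\psi(E_N(X)).\tag{15}$$
This follows from Lemma 12 if $E_N(X)\le1$. Otherwise the right side is at least $1$. Note that $\eta\lambda=1/(C_1T)$.

When $\chi_N>0$, Lemma 10 and (12) bound the norms of $F_z$, $G$ and $Y^s$ by $C$. We may therefore differentiate under the expectation, using
$$\gamma_N'(s)=-2\eta\,\chi_N\,\psi'(E_N(Y^s))\,\langle Y^s,G\rangle_\circ.$$
The part $\frac1n\sum_{i\le N}G_i$ has norm at most $CN/(gn)$ by Lemma 10(ii). It contributes at most $Cq\gamma_N(s)/(C_1T)$.

For $j>N$, the restriction of $G_j$ to the first $N$ variables is $F_{z_j}$. These indices are exchangeable, with the past batches relabeled in the case of SGD. Their total expected contribution is thus at most $2\eta|\mathbb E\Phi(z_{N+1})|$, where $Y=Y^s$ and
$$\Phi(z)=\chi(E_N(X))\,\psi'(E_N(Y))\,\langle Y,F_z\rangle_\circ.$$
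We set $\Phi=0$ when its first factor vanishes.

*Step 2: the bias of one example.* Define
$$B_N=\frac1N+\min\{E_{N+1}(X),3\}-\min\{E_N(X),3\},\qquad\psi_N=\psi(E_N(Y)).$$
We claim that
$$|\mathbb E\Phi(z_{N+1})|\le Cq^2\,\mathbb E[B_N\psi_{N+1}].\tag{16}$$

Let $\hat\Phi$ be built in the same way from $\hat X,\hat Y,\hat F_z$. As functions of $u_1,\dots,u_N$, these are exactly the objects obtained by swapping $z_{N+1}$ and $z_{N+1}'$. So $\hat\Phi(\cdot)$ does not depend on $z_{N+1}$. All derivatives of $\xi(\cdot,z)$ have mean zero in $z$, and hence $\mathbb E\hat\Phi(z_{N+1})=0$.

Let $D$ be the maximum of $|\Phi(z)-\hat\Phi(z)|$ over $z\in\{z_{N+1},z_{N+1}'\}$. It is invariant under the swap. It vanishes unless $E_N(X)\le2$ or $E_N(\hat X)\le2$. Thus
$$|\mathbb E\Phi(z_{N+1})|\le2\,\mathbb E\big[D\,\mathbf 1\{E_N(X)\le2\}\big].$$

Work on the event $E_N(X)\le2$ and put $\Delta=E_{N+1}(X)-E_N(X)$. Then $B_N\ge1/N+\min\{\Delta,1\}$. By Lemma 11 and $q\le N$, both $\psi(E_N(Y))$ and $\psi(E_N(\hat Y))$ are at most $e^2\psi_{N+1}$. This is also true, trivially, if $E_{N+1}(Y)=\infty$.

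If $\Delta>1$, bounding $\Phi$ and $\hat\Phi$ separately gives $D\le Cq\psi_{N+1}\le CqB_N\psi_{N+1}$.

If $\Delta\le1$, Lemma 11 gives $\|\hat X\|_\circ\le3$. Moreover, each $Z\in\{X,F_z,Y\}$ satisfies
$$\|Z\|_+\le C\sqrt{NB_N},\qquad\|Z-\hat Z\|_-\le C\sqrt{B_N/N}.$$
For $X$, this is Lemma 11. For $F_z$ and $Y$, it then follows from Lemma 10, (12) and $NB_N\ge1$. The explicit change of example $N+1$ in $G$ adds only $C/n\le C\sqrt{B_N/N}$.

Since $\|\cdot\|_+\le N\|\cdot\|_-$, we also have $\|\hat Z\|_+\le C\sqrt{NB_N}$. Pairing the $+$ and $-$ norms shows that the swap changes each of $E_N(X)$, $E_N(Y)$ and $\langle Y,F_z\rangle_\circ$ by at most $CB_N$. All three are bounded by $C$. The Lipschitz bounds on $\chi$ and $\psi'$ now give $D\le Cq^2B_N\psi_{N+1}$. This proves (16).

*Step 3: summing over $N$.* By telescoping, $\sum_{N=N_0}^{2N_0}B_N\le5$ for every realization. Moreover, for each $N$ in this range,
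$$w_N\psi_{N+1}\le\frac{e^2}L\sum_{M=N_0}^{2N_0}w_M\psi_M.$$
If $N+L\le2N_0$, this follows from the terms $M=N+1,\dots,N+L$ and monotonicity of $\psi_M$. Otherwise $w_N\le e^{1-q}$, while the first $L$ terms sum to at least $Le^{-1-q}$.

Since $\eta q^2/L\le q/(C_1T)$, we conclude that
$$\frac d{ds}\sum_Nw_N\mathbb E\gamma_N(s)\le\frac{Cq}{C_1T}\sum_Nw_N\mathbb E\gamma_N(s).$$
Integrating and using (15) proves (14) for GD.

*Step 4: SGD.* Here $X_{t+1}=Y^1+\sum_{l=1}^bZ_l$, where the $Z_l=\frac\eta b(G-G_{i_l})$ are independent and centered given the data and the past batches. The condition $bT\ge n\log n$ gives $\eta/b\le25\tau/(nq)$.

When $\chi_N>0$, Lemma 10 gives $\|G_i\|_\circ\le C$ for $i>N$ and $\|G_i\|_\circ\le C\sqrt N/g$ for $i\le N$. For large $C_1$, it follows that $\|Z_l\|_\circ\le1/q$. Using (12) and $C_1^2\tau^2\le n$,
$$bq^2\,\mathbb E\|Z_l\|_\circ^2\le Cq^2\frac{\eta^2}b\Big(1+\frac{N^2}{ng^2}\Big)\le\frac{Cq}{C_1T}.$$

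Let $\Psi(V)=\psi(\|V\|_\circ^2)$. Its logarithm is $4q$-Lipschitz, and its second derivative in any unit direction is at most $Cq^2\Psi$. Taylor's theorem gives
$$\mathbb E\Psi(V+Z_l)\le\big(1+Cq^2\mathbb E\|Z_l\|_\circ^2\big)\Psi(V).$$
Applying this $b$ times yields $\mathbb E\psi(E_N(X_{t+1}))\le e^{Cq/(C_1T)}\mathbb E\gamma_N(1)$. So (14) holds for SGD as well. ∎

### C.3 Completion of the Proof

We first show the crude bound $\|X_t(0)\|_{L^4}\le Cn^2$. Nonnegativity gives $\|\nabla f\|^2\le2f$. For GD, descent gives $R_S(W_t)\le n$.

For SGD, condition on the data and the past. Put $\rho=R_S(W_t)$ and $\nu=\eta^2/b$, and let $\zeta_t$ be the mini-batch gradient minus $\nabla R_S(W_t)$. It is the mean of $b$ independent centered vectors, each with second moment at most $2\rho$ and squared norm at most $8n\rho$. Since $\eta/b\le n^{-1/2}$,
$$\eta^2\mathbb E\|\zeta_t\|^2\le2\nu\rho,\qquad\eta^4\mathbb E\|\zeta_t\|^4\le\eta^4\rho^2\Big(\frac{16n}{b^3}+\frac{12}{b^2}\Big)\le C\nu\rho^2.$$
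The full-batch update $V=W_t-\eta\nabla R_S(W_t)$ satisfies $R_S(V)\le\rho$, and so $\|\nabla R_S(V)\|^2\le2\rho$. By smoothness,
$$0\le R_S(W_{t+1})\le\rho-\eta\langle\nabla R_S(V),\zeta_t\rangle+\tfrac12\eta^2\|\zeta_t\|^2.$$
Squaring gives $\mathbb E R_S(W_{t+1})^2\le(1+C\nu)\rho^2$. As $T\nu\le\tau^2/n\le1$, we obtain $\mathbb ER_S(W_t)^2\le Cn^2$.

For either algorithm, a step has length at most $\eta\sqrt{2nR_S(W_t)}$. A population step has length at most $\eta\sqrt{2n}$. Summing these lengths proves the crude bound.

On the event $E_{N_0}(X_t)<1$, we have $\|X_t(0)\|\le1$. Applying Cauchy–Schwarz to the coefficients of the pure powers $u_i^k$ also gives
$$\sum_{i\le N_0}\|X_t(\mathbf e_i)-X_t(0)\|^2\le g^2\sum_{k\ge1}k^{-4}N_0^{-k}\le\frac{2g^2}{N_0}.$$
By Lemma 13 and the crude bound, the complementary event contributes at most $Cn^4\cdot n^{-6}$ to each second moment. Symmetry in $i$ gives
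$$\epsilon_{\rm stab}\le\frac{2g^2}{N_0^2}+\frac C{n^2}\le\frac{C\tau^2}{n^2},\qquad\|X_t(0)\|_{L^2}\le C.$$

Lemma 2 now yields $|\epsilon_{\rm gen}|\le C\tau/n$ and $\mathbb E\|\nabla R_S(W_t)-\nabla R(W_t)\|^2\le C/n$. For SGD we also have
$$\eta^2\mathbb E\|\zeta_t\|^2\le\nu\,\mathbb E(1+2\|X_t(0)\|)^2\le C\tau^2/(nT).$$
Lemma 9 completes the proof. ∎

## D Strongly-Convex Risk: Proof of Theorem 8

**Construction.** Let $z$ be uniform on $\{1,\dots,4n\}$. Let $\mathcal M\subset\mathbb R^{4n}$ be the set of empirical distributions of samples of size $n$, so that $|\mathcal M|\le32^n$.

For $\mu\in\mathcal M$ with support size $k$, set $s_\mu(z)=1$ on the support and $s_\mu(z)=-k/(4n-k)$ elsewhere. Then $|s_\mu|\le1$ and $\mathbb Es_\mu(z)=0$. For $w=(x,y)\in\mathbb R^{4n}\times\mathbb R^{\mathcal M}$, define
$$f(w,z)=f_0+\frac{\|w\|^2}8-\frac{x_z}4-\frac12\sum_{\mu\in\mathcal M}s_\mu(z)\big(1-\cos y_\mu+\varepsilon\,\varphi(x-\mu)\sin y_\mu\big).$$
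The constant $f_0$ is chosen so that $f\ge0$. Start at $W_1=0$. The population risk is $R^*+\frac18\|w-w^*\|^2$, where $w^*=(\mathbf 1/(4n),0)$ and $R^*=f_0-1/(32n)$.

For $p=\infty$, take $\varphi\equiv1$ and $\varepsilon=6^{-n}$.

For finite $p$, take $\varphi(x)=\chi_0(n^2\|x\|^2)$. Here $\chi_0:\mathbb R\to[0,1]$ equals $1$ below $1/16$, vanishes above $1/5$, and satisfies $|\chi_0^{(m)}|\le C^mm!^2$. The usual cutoff built from $e^{-1/t}$ has these properties. The translates $\varphi(\cdot-\mu)$ have disjoint supports. For $k\le p+2$, the chain rule gives $\|\nabla^k\varphi\|\le(Cn)^kk!^2\le n^{Cp}$. Choose $\varepsilon=n^{-C'p}$, with $C'$ so large that $\varepsilon n^2\|\chi_0'\|_\infty\le\frac18$ and all derivatives of $\varepsilon\varphi(x-\mu)\sin y_\mu$ up to order $p+2$ have norm at most $\frac14$.

In both cases, the derivatives of $f$ of orders $2$ to $p+2$ have norm at most $\frac14+\frac12+\frac18<1$. On the population path $y=0$, so $\|\xi\|\le\frac14+\frac12$ there. Both assumptions hold.

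**Dynamics.** Let $\hat\mu$ be the empirical distribution of $S$. The sample mean of $s_{\hat\mu}$ is $1$. We show by induction that the $x$-component of $W_t$ is
$$x_t=(1-a_t)\hat\mu,\qquad a_1=1,\qquad0\le a_{t+1}\le(1-\eta/8)a_t.$$
This is immediate for $p=\infty$.

For finite $p$, any $\mu\ne\hat\mu$ exceeds $\hat\mu$ by at least $1/n$ in some coordinate. Hence $\|x_t-\mu\|\ge1/n$, and only the bump at $\hat\mu$ can be active. That bump is radial, so $\nabla_xR_S(W_t)=c_t(x_t-\hat\mu)$ with $|c_t-\frac14|\le\frac18$. This completes the induction. In particular, $\varphi_t=\varphi(x_t-\hat\mu)$ equals $1$ once $\eta t\ge C\log n$.

The coordinate $v_t$ of $W_t$ indexed by $\hat\mu$ obeys
$$v_{t+1}=v_t+\eta\Big(\frac12\sin v_t-\frac14v_t+\frac\varepsilon2\varphi_t\cos v_t\Big).$$
The right side is increasing in $v_t$. On $[0,1]$, we have $\sin v\ge\frac56v$ and $\cos v\ge\frac12$. Hence $v_t\ge0$ for all $t$, and
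$$v_{t+1}\ge\min\big\{1,\ (1+\eta/6)v_t+\eta\varepsilon\varphi_t/4\big\}.$$
It follows that $v_{T+1}\ge1$ whenever $\eta T\ge C\log(n/\varepsilon)$. This threshold is $O(p\log n)$ for finite $p$ and $O(n)$ for $p=\infty$.

At such times, $R(W_{T+1})-R^*\ge\frac18$. Descent gives $R_S(W_{T+1})\le R_S(0)=f_0$. The generalization gap is therefore at least $\frac18-\frac1{32n}\ge\frac1{10}$. ∎
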